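\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\hT}{\hat{\Theta}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nabs}[1]{\|#1\|_{\mathrm{abs}}}

\begin{document}

\title{Removing Irrepresentability from the\\ Graphical Lasso via Sign Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of an attractive Gaussian graphical model on $p$ nodes from $n\ll p$ samples. The sign-constrained maximum likelihood estimator is inconsistent in spectral norm, and Soloff, Guntuboyina, and Jordan raised the question of whether pre-processing the sample covariance can repair it. An $\ell_1$ penalty is the simplest such pre-processing. However, existing spectral-norm guarantees for $\ell_1$-penalized likelihood need either an irrepresentability condition or more samples than edges. We prove that neither is needed under sign constraints. On every attractive model of bounded degree and bounded condition number, the sign-constrained graphical lasso with a data-driven penalty attains the minimax rate $\sqrt{\log p/n}$ in spectral norm, as soon as $n$ exceeds a constant multiple of $\log p$. The constant is polynomial in the degree, with an exponent determined by the condition number. Moreover, the estimated graph has bounded degree, thresholding recovers the true graph, and every entry of the de-biased estimator is asymptotically normal when $n\gg\log^2p$. The proof rests on an entrywise comparison inequality for inverse M-matrices, which bounds the overestimated covariances in terms of the underestimated ones.
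\end{abstract}

\begin{IEEEkeywords}
Gaussian graphical models, graphical lasso, total positivity, M-matrices, topology inference.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{G}{aussian} graphical models encode conditional independence in the zeros of a precision matrix. A model is \emph{attractive} when all its partial correlations are non-negative. Equivalently, its precision matrix is an M-matrix, or its density is multivariate totally positive of order two~\cite{karlin}. Such models are used in finance~\cite{agrawal}, in cognitive science~\cite{lake}, and in graph signal processing, where the precision matrix is called a generalized Laplacian~\cite{egilmez}. The graph is usually unknown and has more nodes than there are observations. A standard estimator maximizes the $\ell_1$-penalized likelihood over M-matrices~\cite{slawski,egilmez}, that is, it adds sign constraints to the graphical lasso~\cite{yuan,friedman}. This paper determines its rate of convergence in high dimensions.

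\noindent\textbf{Related work and open issues.}
Without a penalty, the sign-constrained maximum likelihood estimator (MLE) exists from two samples~\cite{slawski,luz}. Soloff, Guntuboyina, and Jordan~\cite{soloff} proved that it is minimax optimal in the symmetrized Stein loss, which averages over the spectrum; see~\cite{pavez} for Laplacians. They also proved that it is inconsistent in spectral norm when $p\asymp n$, even for the identity matrix. They left open whether further processing, such as pre-processing the sample covariance, yields spectral-norm consistency~\cite[Sec.~4]{soloff}. Spectral sparsification of the MLE~\cite{echave} approximately preserves its spectrum, so it does not address this issue.

There are two types of spectral-norm guarantees for $\ell_1$-penalized likelihood. Those of the first type pass through the Frobenius norm. They need $n\gtrsim s\log p$ samples, where $s$ is at least the \emph{total} number of edges, both without sign constraints~\cite{rothman,jvdg18} and with them~\cite{ying}. They therefore say nothing about a connected graph when $n<p$. Those of the second type~\cite{ravikumar} allow $n\asymp\log p$. They assume an irrepresentability condition on the Hessian, and their constants grow polynomially with the largest absolute row sum of the covariance matrix. Either requirement can fail on a well-conditioned attractive tree of bounded degree (Section~\ref{sec:cases}).

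One can avoid irrepresentability by giving up the likelihood. Column-wise estimators do so for spectral-norm estimation~\cite{clime,sunzhang,clz}, and conditional independence tests and greedy regression do so for attractive graph recovery~\cite{wang,kelner}. These methods treat the nodes, or pairs of nodes, separately. The log-determinant couples all entries, and the difficulty is to rule out that many small errors accumulate at one node.

\noindent\textbf{Proposed approach and contributions.}
We show that sign constraints prevent this accumulation. The covariance of an attractive model is a sum of non-negative walk weights, so errors can be compared entrywise and then measured in spectral norm. Our contributions are the following.
\begin{itemize}
\item We prove a comparison inequality for the inverses of two M-matrices (Theorem~\ref{thm:comparison}). It bounds the covariance error from above using only its negative part and its values on the estimated support.
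\item We prove that the sign-constrained graphical lasso has spectral-norm error $O(\sqrt{\log p/n})$ on \emph{every} attractive model of bounded degree and condition number (Theorems~\ref{thm:det} and~\ref{thm:main}). The rate is optimal (Proposition~\ref{prop:lower}). This answers the question in~\cite{soloff} for sparse models, and some structural assumption of this kind is unavoidable. In the absence of irrepresentability, it lowers the sufficient sample size from order $s\log p$ to order $\log p$.
\item We derive graph recovery and entrywise inference under the same assumptions (Corollary~\ref{cor:inference}), as well as bounds for dense and mildly misspecified models (Corollary~\ref{cor:robust}).
\end{itemize}

\section{Fundamentals of Attractive Graphical Models}

This section fixes notation, states the problem, and recalls the facts about non-negative matrices that we use.

\subsection{M-Matrices, Gaussian Models, and Problem Statement}

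Inequalities between matrices are entrywise, except that $\preceq$ is the semidefinite order. We write $B=B_+-B_-$ for the decomposition into entrywise positive and negative parts, and $|B|=B_++B_-$. The spectral norm is $\|B\|$, the largest absolute row sum is $\|B\|_\infty$, and the largest absolute entry is $\|B\|_{\max}$. We also put $\nabs{B}:=\|\,|B|\,\|$. The letter $C$ denotes an absolute constant that may change between occurrences.

Let $\M$ be the set of symmetric positive definite $p\times p$ matrices with non-positive off-diagonal entries, where $p\ge2$. The graph of $\Theta\in\M$ joins $i\ne j$ when $\Theta_{ij}<0$. We observe independent samples $x_1,\ldots,x_n\sim\mathcal{N}(0,\Sigma_0)$ and form $S=n^{-1}\sum_kx_kx_k^\top$. The goal is to estimate $\Theta_0=\Sigma_0^{-1}$ in spectral norm.

\begin{assumption}[Attractive model]\label{ass}
The matrix $\Theta_0$ belongs to $\M$ and satisfies $\kappa^{-1}I\preceq\Theta_0\preceq I$. Its graph has maximum degree $d$.
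\end{assumption}

The upper bound $I$ is only a choice of units, because the estimator and penalty below are equivariant under a common rescaling of the data. Thus $\kappa$ bounds the condition number.

\subsection{Non-Negative Walk Expansions}

Put $W:=I-\Theta_0$ and $\rho:=1-1/\kappa$. Then $W\ge0$, $\|W\|\le\rho$, and
\begin{equation}\label{eq:neumann}
\Sigma_0=\sum_{k\ge0}W^k\ge I,\qquad\|\Sigma_0\|\le\kappa .
\end{equation}
The entry $(W^k)_{ij}$ vanishes if $i$ and $j$ are at graph distance greater than $k$. After rescaling, the same expansion shows that $\Theta^{-1}\ge0$ for every $\Theta\in\M$. Since $|u^\top Bv|\le|u|^\top|B||v|$, we also have
\begin{equation}\label{eq:mono}
|B|\le B'\quad\Longrightarrow\quad\|B\|\le\nabs{B}\le\|B'\| .
\end{equation}
These facts are classical~\cite{berman}, and \eqref{eq:neumann} is the walk-sum representation of~\cite{malioutov}. We will also read the resolvent identity entrywise, as a product with non-negative outer factors. Rey \emph{et al.}~\cite{rey} use that device to compare gradients of $-\log\det(I-W)$ over non-negative matrices.

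\section{The Sign-Constrained Graphical Lasso}

For $\lambda>0$, the estimator is
\begin{equation}\label{eq:est}
\hT=\operatorname*{arg\,min}_{\Theta\in\M}\Big\{\tr(S\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|\Big\},
\end{equation}
and we write $\hS=\hT^{-1}$. The penalty is linear on $\M$. Hence \eqref{eq:est} is exactly the sign-constrained MLE applied to the pre-processed matrix $S_\lambda:=S-\lambda(\one\one^\top-I)$.

\subsection{Optimality Conditions}

Call a symmetric matrix $S$ \emph{admissible} if $S_{ii}>0$ and $S_{ij}\le\sqrt{S_{ii}S_{jj}}$ for all $i,j$. The sample covariance is admissible almost surely. The next lemma is essentially in~\cite{slawski}. Since $S_\lambda$ can be indefinite, we include a proof, using the trace bound of~\cite[Lemma~9]{soloff}.

\begin{lemma}\label{lem:kkt}
For admissible $S$ and $\lambda>0$, problem \eqref{eq:est} has a unique solution. It satisfies $\hS_{ii}=S_{ii}$ and, for $i\ne j$,
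\begin{equation}\label{eq:kkt}
\hS_{ij}\ge S_{ij}-\lambda,\quad\text{with equality if }\hT_{ij}\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v_i=\sqrt{S_{ii}}$, and choose $\gamma\in[0,1)$ with $S_{ij}-\lambda\le\gamma v_iv_j$ for all $i\ne j$. For $\Theta\in\M$, the inequality $v^\top\Theta v>0$ gives $\sum_{i\ne j}|\Theta_{ij}|v_iv_j\le\sum_iS_{ii}\Theta_{ii}$. Thus $\tr(S_\lambda\Theta)\ge c\tr\Theta$ with $c=(1-\gamma)\min_iS_{ii}>0$. The objective is then at least $\sum_k(c\mu_k-\log\mu_k)$, where the $\mu_k$ are the eigenvalues of $\Theta$. Its sublevel sets are therefore compact, and strict convexity gives a unique minimizer.

The gradient at the minimizer is $S_\lambda-\hS$. It vanishes at each entry that can be moved in both directions. It is non-positive at each zero entry, since such an entry can only be decreased.
\end{proof}

Condition \eqref{eq:kkt} bounds $\hS$ from below everywhere, but from above only on the support of $\hT$. We now supply the missing upper bound.

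\subsection{A Comparison Inequality for Inverse M-Matrices}

We start from the domination principle of potential theory; see, e.g.,~\cite{dellacherie}.

\begin{lemma}\label{lem:dom}
Let $\Theta\in\M$, $\Sigma=\Theta^{-1}$, and $u,g\in\mathbb{R}^p$ with $g\ge0$. Suppose that each index $k$ satisfies $(\Theta u)_k\le0$ or $u_k\le\Sigma_{kk}g_k$. Then $u\le\Sigma g$.
\end{lemma}

\begin{proof}
Let $v=u-\Sigma g$. If $v_k>0$, then $u_k>(\Sigma g)_k\ge\Sigma_{kk}g_k$, and so $(\Theta v)_k=(\Theta u)_k-g_k\le0$. Hence $v_+^\top\Theta v\le0$. The vectors $v_+$ and $v_-$ have disjoint supports, so $v_+^\top\Theta v_-\le0$. Adding these two inequalities gives $v_+^\top\Theta v_+\le0$, and therefore $v_+=0$.
\end{proof}

The covariance error does not itself satisfy the hypothesis of Lemma~\ref{lem:dom}. The key observation is that its rows do after multiplication by the \emph{true} precision matrix.

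\begin{theorem}[Comparison inequality]\label{thm:comparison}
Let Assumption~\ref{ass} hold. Let $\Theta\in\M$, $\Sigma=\Theta^{-1}$, and $E=\Sigma-\Sigma_0$, and let $D$ be the diagonal part of $\Sigma$. Suppose that $G\ge0$ satisfies
\begin{equation}\label{eq:G}
E_{jk}\le G_{jk}\quad\text{whenever }\Theta_{jk}\ne0,
\end{equation}
including the case $j=k$. Then
\begin{equation}\label{eq:comparison}
E_+\le\Sigma_0\,(G+WE_-)\,D^{-1}\Sigma .
\end{equation}
\end{theorem}

\begin{proof}
Put $B=G+WE_-\ge0$ and $U=\Theta_0E=\Theta_0\Sigma-I$. Then $\Theta U^\top=\Theta_0-\Theta$. Fix a row $j$, and set $u_k=U_{jk}$ and $g_k=B_{jk}/\Sigma_{kk}$. There are two cases for each $k$.

If $\Theta_{jk}=0$, then $k\ne j$ and $(\Theta u)_k=(\Theta_0)_{jk}\le0$.

If $\Theta_{jk}\ne0$, then \eqref{eq:G} and $W\ge0$ give
\[
u_k=E_{jk}-(WE)_{jk}\le G_{jk}+(WE_-)_{jk}=\Sigma_{kk}g_k .
\]
Lemma~\ref{lem:dom} yields $u\le\Sigma g$. Collecting the rows, $U\le BD^{-1}\Sigma$. Multiplying by $\Sigma_0\ge0$ gives $E\le\Sigma_0BD^{-1}\Sigma$. The right-hand side is non-negative, so it also bounds $E_+$.
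\end{proof}

Theorem~\ref{thm:comparison} assumes nothing about the support of $\Theta$, which may contain false edges and miss true ones. Taking norms gives a dimension-free stability bound.

\begin{proposition}[One-sided stability]\label{prop:stab}
In the setting of Theorem~\ref{thm:comparison}, let $z:=\|G\|+\|E_-\|$. If $z\le1/(16\kappa^2)$, then
\begin{gather*}
\|E_+\|\le\tfrac87\kappa^2z,\qquad\nabs{E}\le\tfrac{15}7\kappa^2z,\\
\nabs{\Theta-\Theta_0}\le12\kappa^2z .
\end{gather*}
\end{proposition}

\begin{proof}
By \eqref{eq:neumann}, $\Sigma_{kk}\ge1-z$. Since $0\le\Sigma\le\Sigma_0+E_+$, we have $\|\Sigma\|\le\kappa+\|E_+\|$. Hence \eqref{eq:comparison} and \eqref{eq:mono} give
\[
\|E_+\|\le q\,(\kappa+\|E_+\|),\qquad q:=\frac{\kappa z}{1-z}\le\frac{16}{15}\kappa z\le\frac1{15}.
\]
Thus $\|E_+\|\le\kappa q/(1-q)\le\frac87\kappa^2z$. It follows that $x:=\nabs{E}\le\frac{15}7\kappa^2z\le\frac{15}{112}$.

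Let $\Delta=\Theta-\Theta_0$. Then $\Delta=-\Theta_0E(\Theta_0+\Delta)$ and $\nabs{\Theta_0}\le\|I+W\|\le2$. Therefore $\nabs{\Delta}\le2x(2+\nabs{\Delta})$, which gives $\nabs{\Delta}\le4x/(1-2x)\le\frac{480}{41}\kappa^2z$.
\end{proof}

\section{Error and Optimality Analyses}

By Proposition~\ref{prop:stab}, it suffices to control $G$ and $E_-$. The penalty controls $G$: once $\lambda$ exceeds the noise level, \eqref{eq:kkt} forces the covariance on every estimated edge to be underestimated. The sign constraints control $E_-$: a false edge can only add weight to walks, so underestimation must originate on the true support. The proofs for this section are in the appendices.

\subsection{Deterministic Error Bound}

The bound depends on the graph only through neighborhoods of a fixed radius.

\begin{definition}\label{def:a}
Let $r=r(\kappa)$ be the smallest positive integer with
\begin{equation}\label{eq:r}
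(r+1)\,\kappa^6\rho^r\le1/100 .
\end{equation}
Let $A_{ij}=1$ if $i$ and $j$ are at distance at most $r$ in the graph of $\Theta_0$, including $i=j$, and let $A_{ij}=0$ otherwise. Put $a:=\|A\|$.
\end{definition}

The radius does not depend on $p$ or $n$. Indeed, $\rho^r\le e^{-r/\kappa}$ and $r+1\le2\kappa e^{r/(2\kappa)}$, so the left side of \eqref{eq:r} is at most $2\kappa^7e^{-r/(2\kappa)}$. Moreover, $a$ is at most the size of the largest ball of radius $r$. Hence
\begin{equation}\label{eq:abound}
r\le\lceil14\kappa\log(3\kappa)\rceil,\qquad1\le a\le(d+1)^r .
\end{equation}

\begin{theorem}[Deterministic bound]\label{thm:det}
Let Assumption~\ref{ass} hold, let $\lambda>0$, and let $S$ be admissible with
\begin{equation}\label{eq:noise}
|S-\Sigma_0|\le\tfrac\lambda2\one\one^\top+\Xi
\end{equation}
for some $\Xi\ge0$. If $t:=\lambda a+\|\Xi\|\le1/(100\kappa^5)$, then
\begin{equation}\label{eq:det}
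\nabs{\hT-\Theta_0}\le48\kappa^2t,\qquad\nabs{\hS-\Sigma_0}\le9\kappa^2t .
\end{equation}
If also $\Xi=0$, then the graph of $\hT$ has maximum degree at most $64a^2$, and $\|\hT-\Theta_0\|_\infty\le400\kappa^2a^2\lambda$.
\end{theorem}

The first term in \eqref{eq:noise} has spectral norm $\lambda p/2$, yet $p$ does not appear in \eqref{eq:det}. The matrix $\Xi$ accounts for model error. No distributional assumption is made, so the theorem applies to any admissible covariance estimate that is accurate entrywise.

\subsection{High-Dimensional Consistency and Optimality}

For Gaussian samples we use the data-driven penalty
\begin{equation}\label{eq:lambda}
\lambda=32\,\big(\max_iS_{ii}\big)\sqrt{\log p/n},
\end{equation}
which requires no knowledge of $d$ or $\kappa$.

\begin{theorem}[Spectral-norm consistency]\label{thm:main}
Under Assumption~\ref{ass}, let $n\ge C\kappa^{12}a^2\log p$ and choose $\lambda$ by \eqref{eq:lambda}. With probability at least $1-2p^{-2}$,
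\begin{equation}\label{eq:main}
\|\hT-\Theta_0\|+\|\hS-\Sigma_0\|\le\varepsilon_n:=C\kappa^3a\sqrt{\frac{\log p}{n}} .
\end{equation}
On the same event, $\|\hT-\Theta_0\|_\infty\le a\varepsilon_n$, and the graph of $\hT$ has maximum degree at most $64a^2$.
\end{theorem}

By \eqref{eq:abound}, for fixed $d$ and $\kappa$ the estimator is consistent whenever $\log p=o(n)$, uniformly over all graphs. If $\kappa\le1.004$, a threshold we have not optimized, then $r=1$. The error is then $O((d+1)\sqrt{\log p/n})$, which matches the minimax rate for sparse precision matrices of unrestricted sign~\cite{clz} in the degree as well.

A standard Fano argument shows that the dependence on $n$ and $p$ is optimal for every $\kappa>1$. It also shows that the question in~\cite{soloff} has a negative answer without further structure.

\begin{proposition}[Lower bounds]\label{prop:lower}
For each $\kappa>1$ there is $c>0$ such that the following hold for all $p\ge64$, all $n$, and every estimator $\tilde\Theta$.
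\begin{enumerate}
\item[(i)] For some model satisfying Assumption~\ref{ass} with $d=1$, we have $\|\tilde\Theta-\Theta_0\|\ge c\min\{1,\sqrt{\log p/n}\}$ with probability at least $1/2$.
\item[(ii)] If $d$ is unrestricted, the same holds with $\sqrt{p/n}$ in place of $\sqrt{\log p/n}$.
\end{enumerate}
\end{proposition}

\subsection{Graph Recovery, Inference, and Model Error}

The next result concerns thresholding and the de-biased estimator $\hat T=2\hT-\hT S\hT$ of Jankov\'a and van de Geer. For the ordinary graphical lasso, they established its asymptotic normality under irrepresentability~\cite{jvdg15}, or with sample sizes exceeding the number of edges~\cite{jvdg18}.

\begin{corollary}\label{cor:inference}
Consider the setting of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] If $|(\Theta_0)_{ij}|>2\varepsilon_n$ on every edge, then with probability at least $1-2p^{-2}$ the pairs $i\ne j$ with $|\hT_{ij}|>\varepsilon_n$ are exactly the true edges.
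\item[(ii)] If $d$ and $\kappa$ are fixed, $p\to\infty$, and $\log^2p=o(n)$, then for every sequence of pairs $(i,j)$,
\[
\frac{\sqrt n\,(\hat T-\Theta_0)_{ij}}{\sqrt{(\Theta_0)_{ii}(\Theta_0)_{jj}+(\Theta_0)_{ij}^2}}\ \Rightarrow\ \mathcal{N}(0,1).
\]
\end{enumerate}
\end{corollary}

Neither sparsity nor attractiveness has to hold exactly.

\begin{corollary}\label{cor:robust}
Let $\Theta_0$ satisfy Assumption~\ref{ass} and choose $\lambda$ by \eqref{eq:lambda}. Each statement below holds with probability at least $1-2p^{-2}$.
\begin{enumerate}
\item[(i)] Suppose that the samples come from $\mathcal{N}(0,\Theta_*^{-1})$, where $\Theta_*$ has arbitrary signs and support, and that $\tau:=\nabs{\Theta_*-\Theta_0}\le1/(400\kappa^7)$. If $n\ge C\kappa^{12}a^2\log p$, then
\[
\|\hT-\Theta_*\|\le C\kappa^3a\sqrt{\log p/n}+C\kappa^4\tau .
\]
\item[(ii)] Suppose that the samples come from $\mathcal{N}(0,\Sigma_0)$ and $n\ge256\log p$. Let $\omega$ be the spectral norm of the matrix with entries $\min\{(\Sigma_0)_{ij},\lambda\}$. If $\omega\le1/(32\kappa^2)$, then $\|\hT-\Theta_0\|\le24\kappa^2\omega$.
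\end{enumerate}
\end{corollary}

Part (ii) involves no degree bound. If $\max_i\sum_j(\Sigma_0)_{ij}^q\le s_q$ for some $q\in(0,1)$, then $\omega\le s_q\lambda^{1-q}$. This is the rate of covariance thresholding~\cite{bickel}. Thus the same penalty adapts to sparsity in either the precision or the covariance matrix.

\section{Analytical Test Cases}\label{sec:cases}

We compare Theorem~\ref{thm:main} with earlier guarantees on two families. All the graphs are connected, so the bounds in~\cite{rothman,jvdg18,ying} require $n\gtrsim p\log p$.

\noindent\textbf{Test case 1 - Chains and grids.}
Let $(\Sigma_0)_{ij}$ be proportional to $\phi^{|i-j|}$ with $0<\phi<1$. Irrepresentability requires that each non-edge covariance, viewed as a function of the variances and edge covariances, have a gradient of $\ell_1$ norm below one. On a chain $\Sigma_{13}=\Sigma_{12}\Sigma_{23}/\Sigma_{22}$, so this norm is $2\phi+\phi^2$. The condition fails for $\phi\ge\sqrt2-1$, as in the star example of~\cite{ravikumar}. Theorem~\ref{thm:main} applies for every $\phi$, with $a\le2r+1$. On a square grid $a\le(2r+1)^2$. In both cases all our constants are polynomial in $\kappa$.

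\noindent\textbf{Test case 2 - Branching trees.}
Let $B$ be the adjacency matrix of the ball of radius $h$ in the $9$-regular tree, so that $\|B\|\le2\sqrt8$ and $p\le2\cdot8^h$. Then $\Theta_0=(I-B/6)/2$ satisfies Assumption~\ref{ass} with $d=9$ and $\kappa=35$. There are $9^h$ walks of length $h$ from the root, so
\[
\|\Sigma_0\|_\infty\ge2\,(3/2)^h\ge p^{0.19}.
\]
Any guarantee whose sample size grows polynomially with $\|\Sigma_0\|_\infty$ therefore needs $p^{\Omega(1)}$ samples here. Theorem~\ref{thm:main} needs $O(\log p)$.

\section{Conclusions, Limitations, and Future Work}

Subtracting a constant from the off-diagonal sample covariances makes the sign-constrained MLE consistent in spectral norm. The resulting estimator is rate optimal in $n$ and $p$ on all attractive models of bounded degree and condition number. No condition on irrepresentability, covariance row sums, or the total number of edges is needed.

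The main limitation is the factor $a$, which our analysis bounds in general only by $(d+1)^{O(\kappa\log2\kappa)}$. Column-wise estimators achieve a linear dependence on $d$~\cite{sunzhang,clz}. For \eqref{eq:est} we have proved this only when $\kappa$ is close to one, and we do not know whether it holds for all $\kappa$. The numerical constants are too large to guide practice, and we report no experiments. Finally, our results concern the penalized estimator. They do not address the conjecture in~\cite{slawski} on the entrywise error of the unpenalized MLE, and they do not cover singular Laplacians.

\appendices

\section{Proof of Theorem~\ref{thm:det}}

Write $E=\hS-\Sigma_0$ and $\Delta=\hT-\Theta_0$. We first extract entrywise bounds from the optimality conditions. A crude estimate of $E_-$ then lets us apply Proposition~\ref{prop:stab}, and a second estimate gives the rate.

\noindent\textbf{Step 1: Entrywise bounds.}
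Lemma~\ref{lem:kkt} and \eqref{eq:noise} give $|E_{ii}|\le\lambda/2+\Xi_{ii}$, as well as
\begin{align}
(E_-)_{ij}&\le\tfrac32\lambda+\Xi_{ij}&&\text{for all }i,j,\label{eq:low}\\
E_{ij}&\le-\tfrac12\lambda+\Xi_{ij}&&\text{if }i\ne j,\ \hT_{ij}\ne0.\label{eq:up}
\end{align}
Hence \eqref{eq:G} holds with $G=\frac\lambda2I+\Xi$. Let $z=\|G\|+\|E_-\|$. Let $F$ equal $E_-$ on pairs at distance greater than $r$ in the graph of $\Theta_0$, and zero elsewhere. By \eqref{eq:low}, $E_-\le\frac32\lambda A+\Xi+F$. Since $a\ge1$,
\begin{equation}\label{eq:zF}
z\le2t+\|F\| .
\end{equation}

\noindent\textbf{Step 2: A crude bound.}
Since $\hS\ge0$, we have $E_-\le\Sigma_0$. By \eqref{eq:neumann}, this implies $F\le\sum_{k>r}W^k$. Using \eqref{eq:r} and $r\ge1$,
\[
\|F\|\le\kappa\rho^{r+1}\le\frac1{200\kappa^5}.
\]
Together with \eqref{eq:zF} and the assumption on $t$, this yields
\begin{equation}\label{eq:crude}
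z\le\frac1{40\kappa^5}.
\end{equation}
Proposition~\ref{prop:stab} therefore applies, and
\begin{equation}\label{eq:applied}
\|E_+\|\le\tfrac87\kappa^2z,\qquad\|\Delta_+\|\le\nabs{\Delta}\le12\kappa^2z .
\end{equation}

\noindent\textbf{Step 3: A self-improving bound.}
The resolvent identity reads $E=-\Sigma_0\Delta\hS$. Both outer factors are non-negative and $\hS\le\Sigma_0+E_+$, so
\begin{equation}\label{eq:res}
E_-\le\Sigma_0\Delta_+\hS\le\Sigma_0\Delta_+\Sigma_0+\Sigma_0\Delta_+E_+ .
\end{equation}
If $i\ne j$ are not adjacent in the true graph, then $\Delta_{ij}=\hT_{ij}\le0$. Thus $\Delta_+$ is supported on pairs at distance at most one, and $W^k\Delta_+W^l$ on pairs at distance at most $k+l+1$. Expanding the first term of \eqref{eq:res} with \eqref{eq:neumann} gives
\[
F\le\sum_{k+l\ge r}W^k\Delta_+W^l+\Sigma_0\Delta_+E_+ .
\]
For $m\ge r$ we have $m+1\le(r+1)(m-r+1)$. Hence $\sum_{m\ge r}(m+1)\rho^m\le(r+1)\kappa^2\rho^r$. By \eqref{eq:applied}, \eqref{eq:r}, and \eqref{eq:crude},
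\begin{align*}
\|F\|&\le12\kappa^2z\Big[(r+1)\kappa^2\rho^r+\tfrac87\kappa^3z\Big]\\
&\le\Big(\frac{12}{100}+\frac{12}{35}\Big)z\le\frac z2 .
\end{align*}
Substituting into \eqref{eq:zF} gives $z\le4t$. Proposition~\ref{prop:stab} now yields \eqref{eq:det}.

\noindent\textbf{Step 4: Sparsity.}
Let $\Xi=0$. By \eqref{eq:up}, $(E_-)_{ij}\ge\lambda/2$ on every estimated edge. Each row of $E_-$ has Euclidean norm at most $z\le4\lambda a$. Each node therefore has at most $64a^2$ estimated neighbors.

Each row of $A$ has Euclidean norm at most $a$, so each row of $\Theta_0$ has at most $a^2$ non-zero entries. A row of $\Delta$ thus has at most $65a^2$ non-zero entries. By the Cauchy--Schwarz inequality, $\|\Delta\|_\infty\le\sqrt{65}\,a\|\Delta\|\le400\kappa^2a^2\lambda$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}

We first check that the penalty dominates the sampling noise.

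\begin{lemma}\label{lem:conc}
Let the samples come from $\mathcal{N}(0,\Sigma)$ with $\Sigma\succ0$, let $\sigma^2=\max_i\Sigma_{ii}$, and let $n\ge256\log p$. With probability at least $1-2p^{-2}$, the penalty \eqref{eq:lambda} satisfies
\[
2\|S-\Sigma\|_{\max}\le\lambda\le48\sigma^2\sqrt{\log p/n}.
\]
\end{lemma}

\begin{proof}
By~\cite[Lemma~1]{laurent}, for every $u>0$,
\[
\mathbb{P}\big(|\chi_n^2/n-1|\ge2\sqrt{u/n}+2u/n\big)\le2e^{-u}.
\]
For $u=4\log p$, this deviation is at most $\epsilon:=8\sqrt{\log p/n}\le1/2$. The ratio $w^\top Sw/w^\top\Sigma w$ has the law of $\chi_n^2/n$ for each fixed $w\ne0$. Take a union bound over the $p^2$ vectors $e_i$ and $e_i\pm e_j$ with $i<j$. With probability at least $1-2p^{-2}$, polarization gives
\[
|S_{ij}-\Sigma_{ij}|\le\epsilon(\Sigma_{ii}+\Sigma_{jj})/2\le\epsilon\sigma^2\quad\text{for all }i,j.
\]
On this event $\sigma^2/2\le\max_iS_{ii}\le3\sigma^2/2$. Since $\lambda=4\epsilon\max_iS_{ii}$, we obtain $2\epsilon\sigma^2\le\lambda\le6\epsilon\sigma^2$.
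\end{proof}

Under Assumption~\ref{ass} we have $\sigma^2\le\kappa$. On the event of Lemma~\ref{lem:conc}, condition \eqref{eq:noise} holds with $\Xi=0$, and $t=\lambda a\le48\kappa a\sqrt{\log p/n}$. This is at most $1/(100\kappa^5)$ when $n\ge4800^2\kappa^{12}a^2\log p$. All claims follow from Theorem~\ref{thm:det} and \eqref{eq:mono}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:lower}}

For a unit vector $v\ge0$ and $0<\theta\le\min\{1/2,\rho\}$, the matrix $\Theta_v=I-\theta vv^\top$ satisfies Assumption~\ref{ass}. The Kullback--Leibler divergence of $\mathcal{N}(0,\Theta_v^{-1})$ relative to $\mathcal{N}(0,I)$ is
\[
\frac12\Big(\frac\theta{1-\theta}+\log(1-\theta)\Big)\le\theta^2 .
\]
Moreover, $\|\Theta_v-\Theta_w\|=\theta\sqrt{1-(v^\top w)^2}$.

Take $L\ge16$ such vectors with pairwise inner products at most $7/8$, and set $\theta=\min\{1/2,\rho,\sqrt{\log L/(4n)}\}$. The matrices $\Theta_v$ are more than $2\theta/5$ apart. By Fano's inequality, any test among them errs under some hypothesis with probability at least $1-(n\theta^2+\log2)/\log L\ge1/2$. Hence every estimator has error at least $\theta/5$ with probability at least $1/2$ under some hypothesis.

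Let $m=\lfloor p/2\rfloor\ge32$. For (i), use the $L=m$ vectors $(e_{2k-1}+e_{2k})/\sqrt2$. For (ii), the Varshamov--Gilbert bound~\cite[Lemma~2.9]{tsybakov} provides $L\ge2^{m/8}$ strings $b\in\{0,1\}^m$ at pairwise Hamming distance at least $m/8$. Use the vectors $m^{-1/2}\sum_ke_{2k-b_k}$. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:inference} and~\ref{cor:robust}}

\begin{proof}[Proof of Corollary~\ref{cor:inference}]
Let $\Delta=\hT-\Theta_0$. Part (i) follows from $\|\Delta\|_{\max}\le\|\Delta\|\le\varepsilon_n$.

For (ii), put $Z=S-\Sigma_0$. Expanding the definition of $\hat T$ gives
\[
\hat T-\Theta_0=-\Theta_0Z\Theta_0-\big(\Delta Z\Theta_0+\Theta_0Z\Delta+\Delta S\Delta\big).
\]
Each entry of the term in parentheses is bounded in absolute value by
\[
2\|\Delta\|_\infty\|Z\|_{\max}\|\Theta_0\|_\infty+\|\Delta\|_\infty^2\|S\|_{\max}.
\]
We have $\|\Theta_0\|_\infty\le\sqrt{d+1}$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:conc}, the last display is $O(\log p/n)=o(n^{-1/2})$ with probability tending to one.

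The entry $(\Theta_0Z\Theta_0)_{ij}$ is the average of $n$ independent copies of $y_iy_j-(\Theta_0)_{ij}$, where $y\sim\mathcal{N}(0,\Theta_0)$. This variable has mean zero, variance $(\Theta_0)_{ii}(\Theta_0)_{jj}+(\Theta_0)_{ij}^2\ge\kappa^{-2}$, and third absolute moment at most $C$. The Berry--Esseen theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
For (i), let $\Sigma_*=\Theta_*^{-1}$ and $\Xi=|\Sigma_*-\Sigma_0|$. Since $\kappa\tau\le1/2$, the Neumann series gives
\[
\Xi\le\sum_{k\ge1}\big(\Sigma_0|\Theta_*-\Theta_0|\big)^k\Sigma_0 .
\]
Thus $\|\Xi\|\le2\kappa^2\tau\le1/(200\kappa^5)$ and $\|\Sigma_*\|\le2\kappa$. Apply Lemma~\ref{lem:conc} with $\Sigma=\Sigma_*$. On its event, \eqref{eq:noise} holds, and $\lambda a\le96\kappa a\sqrt{\log p/n}\le1/(200\kappa^5)$ for a large enough $C$. Theorem~\ref{thm:det} then gives
\[
\|\hT-\Theta_*\|\le\tau+48\kappa^2(\lambda a+2\kappa^2\tau).
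\]

For (ii), work on the event of Lemma~\ref{lem:conc} and let $E=\hS-\Sigma_0$. Bounds \eqref{eq:low} and \eqref{eq:up} hold with $\Xi=0$, so we may take $G=\frac\lambda2I$. Since $\hS\ge0$, we have $(E_-)_{ij}\le\min\{(\Sigma_0)_{ij},\frac32\lambda\}$, and hence $\|E_-\|\le\frac32\omega$. The diagonal entries show that $\min\{1,\lambda\}\le\omega<1$, so $\lambda\le\omega$. Therefore $z\le2\omega\le1/(16\kappa^2)$, and Proposition~\ref{prop:stab} gives the claim.
\end{proof}

\end{document}
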